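\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sN}{\mathsf{N}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Exact controllability of the Zakharov system]{Small-time global exact controllability of smooth solutions of the Zakharov system on $\T^d$, $d\ge2$, with one localized control}
\author{Claude}
\date{Autonomous unpublished manuscript}
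\keywords{Zakharov system, short and long waves, global exact controllability, indirect control, geometric optics}

\begin{abstract}
The Zakharov system couples a short wave, governed by a Schr\"odinger equation, to a long acoustic wave. We consider it on the torus $\T^d$ with a single control, which acts only on the Schr\"odinger equation and only in an arbitrary nonempty open set. For $d\ge2$ we prove that any two smooth states with compatible acoustic means, whatever their size, can be joined exactly in any positive time by a smooth control. For $d=1$ we prove this for small smooth states with zero acoustic means. Thus neither a geometric control condition nor a minimal time is needed, although the acoustic wave travels at finite speed. The proof uses high-frequency short waves to carry the action of the control to every point of the torus.
\end{abstract}
\maketitle

\section{Introduction}

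\subsection{Setting of the problem}
Let $\T^d=(\R/2\pi\Z)^d$ and let $\omega\subset\T^d$ be a nonempty open set. We study the controlled Zakharov system
\begin{equation}\label{zak}
\left\{\begin{array}{ll}
i\partial_tu+\Delta u=nu+f, & (t,x)\in(0,T)\times\T^d,\\
\partial_t^2n-\Delta n=\Delta(|u|^2), & (t,x)\in(0,T)\times\T^d,
\end{array}\right.
\end{equation}
where $u$ is complex valued, $n$ is real valued, and the complex control $f$ is supported in $\omega$. The system was introduced in plasma physics \cite{Z} and is a basic model for the interaction of a short wave $u$ with a long wave $n$.

Our starting point is the work of Capistrano-Filho and Pampu \cite{CP} on a Schr\"odinger--KdV model of this interaction on the circle. They obtain global controllability in large time, for a linear coupling and with one control in each equation. They leave two issues open: removing one of the controls, and treating the physical coupling, in which the long wave acts as a potential and is forced by $|u|^2$.

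We address both issues for the acoustic long wave, which brings a third difficulty. The KdV equation is locally controllable from any open set in any time \cite{RZ}, but the wave equation is not. In the linearization of \eqref{zak} at rest the control has no effect on $n$. Even a second control in $\omega$, placed in the linearized wave equation, would not reach points at distance greater than $T$ from $\omega$.

\medskip
\noindent\textbf{Control problem:} \emph{Can the quadratic coupling alone make the long wave exactly controllable? If so, is a condition on $\omega$, on $T$ or on the size of the data required?}

\subsection{Known results}

\subsubsection{Wave equation} Exact controllability is governed by the geometric control condition of Bardos, Lebeau and Rauch \cite{BLR}: every ray has to enter $\omega$ before time $T$. For a small ball in $\T^d$, $d\ge2$, this fails for all $T$.

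\subsubsection{Schr\"odinger equation} The linear equation on $\T^d$ is controllable from any open set in any time \cite{J,Ko}. See \cite{BZ,LY} for recent rough and quantitative versions. Nonlinear global results in large time were obtained through stabilization in \cite{DGL,La}. With bilinear controls, small-time approximate results were obtained by generating phases and transport in \cite{DN,BP}.

The work closest to ours in method is that of Niu and Xiang \cite{NX}. They prove small-time global exact controllability of the cubic Schr\"odinger equation on the circle, using packets of frequency $N$ and amplitude $N^{1/2}$ during times of order $1/N$. Section \ref{s:approx} uses the same scaling. Their final step rests on the controllability of the linearized equation, which is not available here.

\subsubsection{Coupled systems} A linear Schr\"odinger--KdV system is treated in \cite{ACMS}. For systems with one control, see \cite{AL} for linear couplings under geometric conditions, and \cite{CGR,Zh} for nonlinear couplings of two heat equations or two wave equations. We know of no earlier exact controllability theorem for \eqref{zak}.

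\subsection{Main results}
Write $[g]$ for the mean of $g$. A \emph{smooth state} is a triple $(u,n,\partial_tn)$ of $C^\infty$ functions on $\T^d$. It has \emph{zero means} if $[n]=[\partial_tn]=0$. Our first result takes the place of the stabilization step in \cite{CP}.

\begin{theorem}\label{t:approx}
Let $d\ge2$ and let $\omega\subset\T^d$ be nonempty and open. Let two smooth states with zero means be given, together with $T,\eta,s>0$. Then there are $T'\in(0,T)$ and $f\in C_c^\infty((0,T')\times\omega)$ such that the solution of \eqref{zak} issued from the first state is smooth on $[0,T']$ and ends within $H^s$ distance $\eta$ of the second.
\end{theorem}

The second result is local and exact. It also holds on the circle.

\begin{theorem}\label{t:local}
Let $d\ge1$ and let $\omega\subset\T^d$ be nonempty and open. There is $s_0$ such that for all $T,\eta>0$ there is $\delta>0$ with the following property. Any two smooth states with zero means and $H^{s_0}$ norms at most $\delta$ are joined in time $T$ by a smooth solution of \eqref{zak}, with $f\in C_c^\infty((0,T)\times\omega)$ and $\sup|f|\le\eta$.
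\end{theorem}

Together they give the main theorem.

\begin{theorem}\label{t:global}
Let $d\ge2$, let $\omega\subset\T^d$ be nonempty and open, and let $T>0$. Let $(u_0,n_0,n_0')$ and $(u_1,n_1,n_1')$ be smooth states with
\begin{equation}\label{means}
[n_1']=[n_0'],\qquad [n_1]=[n_0]+T[n_0'].
\end{equation}
Then there is $f\in C_c^\infty((0,T)\times\omega)$ such that the solution of \eqref{zak} issued from $(u_0,n_0,n_0')$ exists and is smooth on $[0,T]\times\T^d$, and $(u,n,\partial_tn)(T)=(u_1,n_1,n_1')$.
\end{theorem}

Condition \eqref{means} is necessary, since $[n]$ is an affine function of $t$. So for $d\ge2$ the theorem determines all smooth states reachable from a smooth state. Existence on $[0,T]$ is part of the conclusion; the uncontrolled system on $\T^2$ has solutions that blow up \cite{KM}.

\subsection{Heuristic and outline}
A beam of frequency $N\kappa$, emitted and absorbed in $\omega$, crosses the torus in time $O(1/N)$. It gives the long wave an impulse determined by $\int|u|^2dt$, a function that is constant along rays. This acts on all Fourier modes of $n$ outside finitely many \emph{exceptional} lines. The exceptional modes require two further mechanisms.

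\begin{itemize}
\item For large data, we use the accessible modes to build a diffraction grating. The grating converts a beam into an arbitrary slowly varying short wave, and such a wave forces every mode of $n$. This successive enlargement of the available operations follows the spirit of \cite{AS,DN}.
\item For exact control, we let two counterpropagating waves interfere, as in holography. Outside the control region, their interference can reproduce any prescribed profile, even a slowly varying one, up to a constant and a very small error.
\end{itemize}

In the local problem the long wave is moved by a quadratic term, as in the power series method \cite{CC}. Each correction loses derivatives. We obtain exactness from infinitely many corrections on shrinking time intervals, combining the time splitting of Lebeau and Robbiano \cite{LR} with a Nash--Moser type truncation.

Section \ref{s:prelim} contains notation and two geometric lemmas, and Section \ref{s:cauchy} the Cauchy theory. Theorem \ref{t:approx} is proved in Section \ref{s:approx}, and Theorems \ref{t:local} and \ref{t:global} in Section \ref{s:exact}. Section \ref{s:open} lists open issues. Two linear constructions are given in the appendices.

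\section{Function spaces and geometry}\label{s:prelim}

\subsection{Definitions and notations}
For states with zero means, let $w$ be the gradient field with $\dv w=-\partial_tn$, and put $v=(n,w)$. Then \eqref{zak} becomes
\begin{equation}\label{sys}
i\partial_tu+\Delta u=nu+f,\qquad \partial_tv=Lv+B|u|^2,
\end{equation}
where $Lv=-(\dv w,\nabla n)$ and $B\rho=-(0,\nabla\rho)$. We write $L(X)$ and $B(X)$ for these operators with $\nabla$ replaced by $X$.

Let $\cV$ be the space of smooth real pairs $(n,w)$ such that $[n]=0$ and $w$ is the gradient of a periodic function. Since $LB\rho=(\Delta\rho,0)$, each element of $\cV$ has the form $B\rho_1+LB\rho_2$. The state $Z=(u,v)$ belongs to $\cX=C^\infty(\T^d;\mathbb C)\times\cV$, which carries the $C^\infty$ topology. System \eqref{sys} is invariant under the time reversal
\begin{equation}\label{rev}
(u,n,w,f)(t)\longmapsto(\bar u,n,-w,\bar f)(T-t).
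\end{equation}

For integers $s\ge0$ and real $N\ge1$ define
\[
|g|_{s,N}=\sum_{k\in\Z^d}(1+|k|/N)^s|\hat g(k)|,\qquad |g|_s=|g|_{s,1}.
\]
These norms are submultiplicative and are preserved by $e^{it\Delta}$ and $e^{tL}$. Moreover
\[
|g|_s\le N^s|g|_{s,N},\qquad |\nabla g|_{s,N}\le N|g|_{s+1,N},\qquad |gh|_s\le C_s(|g|_s|h|_0+|g|_0|h|_s).
\]
We set
\[
\|Z\|_s=|u|_{s+2}+|v|_{s+1},\qquad \sN_s(f)=\sup_t\big(|f|_s+|\partial_tf|_s\big).
\]

After a translation, $\omega$ contains the ball $B(0,4r)$ for some $0<r<1/2$. Put $\omega_0=\overline{B(0,3r)}$. From now on, a \emph{control} on $[0,T]$ is a smooth function supported in a compact subset of $(0,T)\times\omega_0$. Such controls can be concatenated.

A \emph{direction} is a primitive vector $\xi\in\Z^d$, taken up to sign. It defines a coordinate and a slab,
\[
z=\xi\cdot x/|\xi|\in\R/\ell\Z,\qquad \ell=2\pi/|\xi|,\qquad \Sigma_\xi=\{x:\operatorname{dist}(z,\ell\Z)\le r\}.
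\]
We call $\xi$ \emph{regular} if $|\xi|\ge\pi/r$, that is, if $\Sigma_\xi=\T^d$. The finitely many other directions are \emph{exceptional}.

\subsection{Auxiliary lemmas}
We say that $\kappa\in\Z^d\setminus\{0\}$ is \emph{adapted} to a closed set $\Sigma\subset\T^d$ if every line $x+\R\kappa$ with $x\in\Sigma$ meets $\overline{B(0,2r)}$.

\begin{lemma}\label{l:geom}
Let $d\ge2$.
\begin{itemize}
\item[(i)] For each direction $\xi$ there is $\kappa\perp\xi$ adapted to $\Sigma_\xi$, with $|\kappa|\le C|\xi|^{d-1}$. There is also a regular direction $\kappa_*$ that is adapted to $\T^d$.
\item[(ii)] If $\kappa$ is adapted to $\Sigma$, there is a linear operator $J$ such that $F-\kappa\cdot\nabla JF$ is supported in $\omega_0$ whenever $F$ is supported in $\Sigma$. It satisfies $0\le J1\le2\pi$ and $|JF|_{s,N}\le C_s|F|_{s,N}$, uniformly in $\kappa$ and $N$.
\end{itemize}
\end{lemma}

\begin{proof}
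(i) For an integer $K\ge2$, the curve $t(1,K,\dots,K^{e-1})$ approximates each point of $\T^e$ within $2\pi/K$ in every coordinate, as one sees by expanding $t/2\pi$ in base $K$. So we may take $\kappa_*=(1,K,\dots,K^{d-1})$ with $K\ge2\pi d/r$.

Given $\xi$, choose independent integer vectors $b_1,\dots,b_{d-1}\perp\xi$ with $|b_i|\le|\xi|$. Since $\xi$ is primitive, each point of $\Sigma_\xi$ is within distance $r$ of a point $\sum y_ib_i$ of $\T^d$. Hence $\kappa=\sum K^{i-1}b_i$ with $K=\lceil2\pi d|\xi|/r\rceil$ is adapted to $\Sigma_\xi$.

(ii) Fix a finite smooth partition of unity $(\psi_i)$ with $\psi_i\ge0$ and supports of diameter at most $r$. If $\supp\psi_i$ meets $\Sigma$, choose $t_i\in[0,2\pi]$ with $\supp\psi_i+t_i\kappa\subset\omega_0$. Otherwise put $t_i=0$. Define
\[
JF(x)=\sum_i\int_0^{t_i}(\psi_iF)(x-t\kappa)\,dt.
\]
Then $F-\kappa\cdot\nabla JF=\sum_i(\psi_iF)(\cdot-t_i\kappa)$, and the bounds are immediate.
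\end{proof}

Put $I_*=[\pi-1,3\pi+1]$.

\begin{lemma}\label{l:transport}
Let $d\ge2$, let $\kappa$ be adapted to $\T^d$ and let $j\in\Z\setminus\{0\}$. For smooth $G(\tau,x)$, $b_0(x)$ and $b_1(x)$ there are smooth $b,F$ on $[0,4\pi]\times\T^d$ with
\[
i(\partial_\tau+2j\kappa\cdot\nabla)b=G+F,\qquad b(0)=b_0,\quad b(4\pi)=b_1,\qquad \supp F\subset I_*\times\omega_0 .
\]
The $C^m$ norms of $b$ and $F$ are bounded by those of the data times $C_m|j|^{m+1}$. If $b_0=b_1=0$ and $G$ vanishes for $\tau\notin I_*$, then so does $b$.
\end{lemma}

\begin{proof}
Let $b^-$ and $b^+$ solve the equation with $F=0$, with $b^-(0)=b_0$ and $b^+(4\pi)=b_1$. Let $\Theta$ be smooth, equal to $0$ on $(-\infty,2\pi-1]$ and to $1$ on $[2\pi+1,\infty)$. With $q=J1$, take
\[
b=b^-+\Theta\big(\tau-q(x)/(2j)\big)(b^+-b^-).
\]
The claims follow from $|q/(2j)|\le\pi$ and from $\kappa\cdot\nabla q=1$ outside $\omega_0$.
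\end{proof}

\section{Existence and stability of solutions}\label{s:cauchy}

As in Ozawa and Tsutsumi \cite{OT}, we avoid a loss of derivatives by estimating $\partial_tu$. If $i\partial_tu+\Delta u=G$, then
\begin{multline}\label{lin}
|u(t)|_{s+2,N}+N^{-2}|\partial_tu(t)|_{s,N}\\
\le C\Big(|u(0)|_{s+2,N}+N^{-2}|G(0)|_{s,N}+\int_0^t\big(|G|_{s,N}+N^{-2}|\partial_tG|_{s,N}\big)dt'\Big).
\end{multline}
Indeed, apply Duhamel's formula to $u$ and to $\partial_tu$. Then use $\Delta u=G-i\partial_tu$ and $G(t)=G(0)+\int_0^t\partial_tG$.

\begin{proposition}\label{p:cauchy}
For $Z_0\in\cX$ and smooth $f$, system \eqref{sys} has a unique maximal smooth solution, with values in $\cX$. It continues as long as $\|Z(t)\|_0$ stays bounded. If $T\le1$, $\sN_0(f)\le1$ and $\|Z(t)\|_0\le1$ on $[0,T]$, then
\begin{equation}\label{tame}
\|Z(T)\|_s\le C_s\big(\|Z_0\|_s+\sN_s(f)\big).
\end{equation}
\end{proposition}

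\begin{proof}
Consider pairs $(u,v)$ with initial value $Z_0$ and with $\partial_tn=-\dv w$. The Duhamel map preserves these two conditions. With $E_s=\|Z\|_s+|\partial_tu|_s$ we have
\[
|nu|_s+|\partial_t(nu)|_s+\big|B|u|^2\big|_{s+1}\le C_sE_0E_s,
\]
together with the corresponding bilinear bounds. In \eqref{lin}, the term $G(0)$ is fixed by the data and the other nonlinear terms are integrated in time. So for short times the Duhamel map is a contraction on a ball for $\sup_tE_s$. For $t\le1$ the solution satisfies
\[
E_s(t)\le C_s\Big((1+\|Z_0\|_0)\|Z_0\|_s+\sN_s(f)+\int_0^tE_0E_s\,dt'\Big).
\]
The equation gives $E_0\le2\|Z\|_0+\|Z\|_0^2+|f|_0$. Gronwall's lemma now yields the continuation criterion and \eqref{tame}.
\end{proof}

\begin{proposition}\label{p:stab}
For $s\ge0$ and $K\ge1$ there is $C$ with the following property. Let $N\ge1$ and $T\le K/N$. Let $u^a$, $v^a=(n^a,w^a)$ and $f$ be smooth on $[0,T]\times\T^d$, with
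\begin{gather*}
i\partial_tu^a+\Delta u^a=n^au^a+f+\cE_1,\qquad \partial_tv^a=Lv^a+B|u^a|^2+\cE_2,\\
|u^a|_{s+2,N}+N^{-2}|\partial_tu^a|_{s,N}\le KN^{1/2},\qquad |v^a|_{s+1,N}\le KN .
\end{gather*}
Let $(u_0,v_0)\in\cX$ and suppose that
\[
\eta:=|u_0-u^a(0)|_{s+2,N}+|v_0-v^a(0)|_{s+1,N}+\sup_t\big(|\cE_1|_{s,N}+|\partial_t\cE_1|_{s,N}+|\cE_2|_{s+1,N}\big)
\]
is at most $1/C$. Then the solution of \eqref{sys} issued from $(u_0,v_0)$ exists on $[0,T]$ and satisfies
\[
|u-u^a|_{s+2,N}+|v-v^a|_{s+1,N}\le CN\eta .
\]
\end{proposition}

\begin{proof}
Let $(\tilde u,\tilde v)=(u-u^a,v-v^a)$ and
\[
E=N^{-1/2}\big(|\tilde u|_{s+2,N}+N^{-2}|\partial_t\tilde u|_{s,N}\big)+N^{-1}|\tilde v|_{s+1,N}.
\]
The first component of $B$ vanishes, so $N^{-2}|\partial_tn^a|_{s,N}\le K+\eta$ and $N^{-2}|\partial_t\tilde n|_{s,N}\le E+\eta$. Hence the source $G=\tilde nu^a+n^a\tilde u+\tilde n\tilde u-\cE_1$ of $\tilde u$ obeys
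\[
|G(0)|_{s,N}\le CN\eta,\qquad |G|_{s,N}+N^{-2}|\partial_tG|_{s,N}\le CN^{3/2}(\eta+E+E^2).
\]
Also $|B(|u|^2-|u^a|^2)|_{s+1,N}\le CN^2(E+E^2)$. By \eqref{lin} and Duhamel's formula for $\tilde v$,
\[
E(t)\le C\eta+CN\int_0^t(E+E^2)\,dt'.
\]
Since $NT\le K$, a continuity argument gives $E\le C\eta$. Proposition \ref{p:cauchy} then gives existence on $[0,T]$.
\end{proof}

In particular, taking $N=1$ and $\cE_1=\cE_2=0$, the flow of a fixed control is defined on an open subset of $\cX$ and is continuous there.

\section{Approximate controllability result}\label{s:approx}

In this section $d\ge2$. Write $Z\leadsto Z'$ if $Z$ can be steered by controls into every neighborhood of $Z'$ in arbitrarily short times. This relation is closed in $Z'$, and it is transitive by continuity of the flow. Hence
\[
\cA=\{g\in\cV:\ (u,v)\leadsto(u,v+cg)\text{ for all }(u,v)\in\cX,\ c\in\R\}
\]
is a closed subspace of $\cV$. We must show that $Z\leadsto Z'$ for all $Z,Z'\in\cX$.

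For a large integer $N$ and a fixed $\kappa\in\Z^d$ we use the variables
\[
\tau=Nt,\qquad y=N\kappa\cdot x\in\T,\qquad \sigma=N^2|\kappa|^2t\in\T .
\]
We shall build formal solutions of \eqref{sys} on bounded intervals of $\tau$. They are series in powers of $N^{-1/2}$, with coefficients smooth in $(\tau,x,y,\sigma)$, such that $u=O(N^{1/2})$ and $v=O(N)$. Given $s$ and $Q$, a truncation of high order satisfies the hypotheses of Proposition \ref{p:stab} with residuals $O(N^{-Q})$. The true solution with the same data and the truncated control then differs from the truncation by $O(N^{s+3-Q})$ in $\|\cdot\|_s$. So formal solutions are realized up to any power of $1/N$, in any fixed norm.

\subsection{Regular modes of the long wave}

\begin{lemma}\label{l:beam}
If $\xi$ is regular and $\rho$ is a smooth real function of $\xi\cdot x$, then $B\rho\in\cA$.
\end{lemma}

\begin{proof}
Since $B$ annihilates constants, it suffices to show that $(u_0,v_0)\leadsto(u_0,v_0+B\rho)$ when $\rho>0$. Take $\kappa\perp\xi$ adapted to $\T^d$, and put $q=J1$, $h=N^{-1/2}$ and $\vartheta=y-\sigma$. For $0\le\tau\le4\pi$ we look for
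\[
u=h^{-1}U,\qquad v=V,\qquad f=h^{-3}F,\qquad (U,V,F)=\sum_{p\ge0}h^p(U_p,V_p,F_p),
\]
with trigonometric polynomials in $\vartheta$ as coefficients. An upper index $j$ denotes the coefficient of $e^{ij\vartheta}$, and $n_V$ is the first component of $V$. We take $F^j=0$ for $j\ne1$. The system reads
\begin{gather}
(j-j^2)|\kappa|^2U^j+ih^2(\partial_\tau+2j\kappa\cdot\nabla)U^j+h^4(\Delta U-n_VU)^j=h^2F^j,\label{h1}\\
-ij|\kappa|^2V^j=h^2\big(L(ij\kappa+h^2\nabla)-\partial_\tau\big)V^j+B(ij\kappa+h^2\nabla)(|U|^2)^j\quad(j\ne0),\label{h2}\\
\partial_\tau V^0=h^2LV^0+B(|U|^2)^0.\label{h3}
\end{gather}
We impose $U^0(0)=hu_0$ and $V^0(0)=v_0$.

Choose a real $\zeta\in C_c^\infty(2\pi-1,2\pi+1)$ with $\int\zeta^2=1$. Put
\[
U_0=ae^{i\vartheta},\qquad a=\zeta(\tau-q/2)\sqrt\rho .
\]
Then $F_0^1=i(\partial_\tau+2\kappa\cdot\nabla)a$ is supported in $I_*\times\omega_0$, and $\int a^2d\tau=\rho$.

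The other terms are found by induction on $p$. Equation \eqref{h1} determines $U_p$, $p\ge1$, from terms of order at most $p-2$: by division if $j\ne0,1$, by integration in $\tau$ if $j=0$, and by Lemma \ref{l:transport} with zero end values if $j=1$. The last case also defines $F_p$. Once $U_p$ is known, \eqref{h2} and \eqref{h3} determine the real profile $V_p$.

Every term in a nonzero harmonic of a product contains a nonzero harmonic of one factor. By induction, all harmonics with $j\ne0$ vanish for $\tau\notin I_*$. So the formal solution starts at $(u_0,v_0)$ and does not oscillate at $\tau=4\pi$. Its value there is $(u_0,v_0+B\rho)+O(h)$. Let $N\to\infty$.
\end{proof}

\begin{lemma}\label{l:kick}
\begin{itemize}
\item[(i)] If $g\in\cA$ has first component $\phi$, then $(u_0,v_0)\leadsto(e^{-i\phi}u_0,v_0+Lg)$ for all $(u_0,v_0)\in\cX$.
\item[(ii)] If $(u,v)\leadsto(u',v)$ for all $u,u',v$, then $\cA=\cV$.
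\end{itemize}
\end{lemma}

\begin{proof}
Put $\varepsilon=1/N$.

(i) Add $Ng$ to the long wave, let the system evolve freely for a time $1/N$, and subtract $Ng$. During the free evolution, $v=Ng+\tilde v$ with
\[
i\partial_\tau u=\phi u+\varepsilon(\tilde nu-\Delta u),\qquad \partial_\tau\tilde v=Lg+\varepsilon(L\tilde v+B|u|^2).
\]
Successive integrations in $\tau$ give a formal solution in powers of $\varepsilon$. Its leading term at $\tau=1$ is $(e^{-i\phi}u_0,v_0+Lg)$. We first fix $N$ large, and then perform the two translations with sufficient accuracy.

(ii) Let $\rho>0$ be smooth. Replace $u_0$ by $\sqrt{N\rho}$, evolve freely for a time $1/N$, and restore $u_0$. During the free evolution, $u=N^{1/2}\tilde u$ with
\[
i\partial_\tau\tilde u=\varepsilon(n-\Delta)\tilde u,\qquad \partial_\tau v=B|\tilde u|^2+\varepsilon Lv .
\]
As before, $v$ ends at $v_0+B\rho+O(\varepsilon)$. So $B\rho\in\cA$ for all smooth real $\rho$. By (i) with $g=cB\rho$, also $LB\rho\in\cA$.
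\end{proof}

Let $\Pi$ be the Fourier projection onto the union of the lines $\Z\xi$ with $\xi$ exceptional. By Lemmas \ref{l:beam} and \ref{l:kick}(i), $\cA$ contains $B\rho$ and $LB\rho$ for every real Fourier mode $\rho$ with $\Pi\rho=0$. Therefore
\begin{equation}\label{reg}
(1-\Pi)\cV\subset\cA .
\end{equation}
Applying Lemma \ref{l:kick}(i) to $g=(-\phi,0)$ and then removing $Lg$, we also get
\begin{equation}\label{phase}
(u,v)\leadsto(e^{i\phi}u,v)\qquad\text{for all smooth real }\phi\text{ with }\Pi\phi=0 .
\end{equation}

\subsection{Control of the short wave}
Now take $\kappa=\kappa_*$ from Lemma \ref{l:geom} and put $\varepsilon=1/N$. Let $\langle\cdot\rangle$ denote the mean in $y$. Note that $\sigma=0$ in $\T$ when $\tau=4\pi$.

\begin{lemma}\label{l:sweep}
Let $U^{\rm in},V^{\rm in}$ be formal power series in $\varepsilon$ with coefficients smooth in $(x,y)$, the second one real. Let $b(x,y)$ be smooth with $\langle b\rangle=0$. There is a formal solution, with control supported in $I_*\times\omega_0$, that equals $(U^{\rm in},V^{\rm in})$ at $(\tau,\sigma)=(0,0)$ and whose value $(U^{\rm out},V^{\rm out})$ at $(\tau,\sigma)=(4\pi,0)$ satisfies
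\[
U^{\rm out}=\langle U^{\rm out}\rangle+b,\qquad \langle U^{\rm out}\rangle=\langle U^{\rm in}\rangle+O(\varepsilon),\qquad \langle V^{\rm out}\rangle=\langle V^{\rm in}\rangle+O(\varepsilon).
\]
\end{lemma}

\begin{proof}
With $(u,v,f)=(U,V,NF)$ and $(U,V,F)=\sum\varepsilon^p(U_p,V_p,F_p)$, the system is
\begin{gather}
|\kappa|^2(i\partial_\sigma+\partial_y^2)U+\varepsilon(i\partial_\tau+2\kappa\cdot\nabla\partial_y)U+\varepsilon^2(\Delta-n_V)U=\varepsilon F,\label{k1}\\
|\kappa|^2\partial_\sigma V+\varepsilon\big(\partial_\tau V-L(\kappa\partial_y+\varepsilon\nabla)V-B(\kappa\partial_y+\varepsilon\nabla)|U|^2\big)=0.\label{k2}
\end{gather}
The operator $i\partial_\sigma+\partial_y^2$ multiplies $e^{i(jy-l\sigma)}$ by the integer $l-j^2$. We let $F$ contain only modes with $l=j^2$. Suppose that the terms of order less than $p$ are known.

The modes of $U_p$ with $l\ne j^2$ are obtained by division from \eqref{k1} at order $p$. By \eqref{k1} at order $p+1$, the coefficient $b_j$ of $e^{i(jy-j^2\sigma)}$ in $U_p$ has to solve
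\[
i(\partial_\tau+2j\kappa\cdot\nabla)b_j=G_j+F_p^j
\]
with known $G_j$. Its initial value is dictated by $U^{\rm in}$. For $j=0$ we take $F_p^0=0$ and integrate. For $j\ne0$ we use Lemma \ref{l:transport}. We choose $b_j(4\pi)$ so that the total coefficient of $e^{ijy}$ in $U_p$ at $(4\pi,0)$ is that of $b$ if $p=0$, and zero if $p>0$. The bounds in that lemma are polynomial in $j$, so $U_p$ and $F_p$ are smooth.

Next, \eqref{k2} at order $p$ gives $V_p$ up to its $\sigma$-mean $V_p^\flat$. The $\sigma$-mean of \eqref{k2} at order $p+1$ is a symmetric hyperbolic system $(\partial_\tau-L(\kappa\partial_y))V^\flat_p=G$ with constant coefficients and known $G$. We solve it with the initial value dictated by $V^{\rm in}$. This completes the induction.

At order zero these equations show that $\langle U_0\rangle$ and $\langle V_0\rangle$ do not depend on $(\tau,\sigma)$. This gives the last two assertions.
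\end{proof}

\subsection{Proof of Theorem \ref{t:approx}}
By Lemma \ref{l:kick}(ii), it suffices to prove that $(u,v)\leadsto(u',v)$ for all $u,u',v$. Put
\[
c_0=\langle e^{i\sin y}\rangle,\qquad c_1=\langle e^{i\sin y}e^{-iy}\rangle=\langle\sin(\sin y)\sin y\rangle>0,\qquad b=c_1^{-1}(u'-c_0u)e^{-iy}.
\]
Then $\langle e^{i\sin y}(u+b)\rangle=u'$. Fix $s$ and perform three operations.
\begin{enumerate}
\item Apply Lemma \ref{l:sweep} to the data $(u,v)$, with this $b$.
\item Multiply the short wave by $e^{i\sin(N\kappa\cdot x)}$. Since $\kappa$ is a regular direction, \eqref{phase} allows this for each $N$, in time less than $1/N$ and with any prescribed accuracy.
\item Apply Lemma \ref{l:sweep} to the data $(e^{i\sin y}U^{\rm out},V^{\rm out})$, with $0$ in place of $b$.
\end{enumerate}
The multiplication in (2) is bounded for the norms $|\cdot|_{s,N}$, uniformly in $N$. So Proposition \ref{p:stab} applies in (1) and (3) if both series are truncated at high order. In time $O(1/N)$ we reach a state $(u_N,v_N)\in\cX$ with
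\[
\big\|(u_N,v_N)-\big(u',\,v+W_N(x,N\kappa\cdot x)\big)\big\|_s=O(1/N),
\]
where $W_N$ is bounded in $C^\infty(\T^{d+1})$ and $\langle W_N\rangle=0$.

The points $jN\kappa$, $j\ne0$, are at distance at least $c|j|N$ from the exceptional lines. Hence $\Pi\big(W_N(x,N\kappa\cdot x)\big)\to0$ in $C^\infty$. By \eqref{reg} we may subtract $(1-\Pi)(v_N-v)$ from the long wave. The resulting state $(u_N,v+\Pi(v_N-v))$ tends to $(u',v)$ in $\|\cdot\|_s$. \qed

\section{Exact controllability results}\label{s:exact}

In this section $d\ge1$, and all objects depend on a large parameter $\lambda$. Constants do not depend on $\lambda$ or on the data. With the exponent $p_0\ge1$ of Proposition \ref{p:bio}, put
\[
T_\lambda=(\log\lambda)^{-1/(2p_0)} .
\]
For $D\ge2$, we write $F\in\cS^\mu_D$ if $F$ is smooth on $[0,T_\lambda]\times\T^d$ and
\[
\sup_t|\partial_t^jF|_{s,\lambda}\le C_{j,s}\,\lambda^{Dj-\mu}\qquad\text{for all }j,s .
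\]
We omit $D$ when it is fixed or when $F$ does not depend on $t$. Exponents $\mu$ add under products, and a space derivative lowers $\mu$ by one. A function in every $\cS^\mu$ is called \emph{negligible}. A function has \emph{degree} at most $\lambda$ if its spectrum lies in $\{|k|\le\lambda\}$, and $\pi_\lambda$ is the projection onto such functions.

\subsection{Trains of pulses}
Let $e_k=e^{i(k\cdot x-|k|^2t)}$ and $S_k=i\partial_t+2ik\cdot\nabla+\Delta$, so that $(i\partial_t+\Delta)(e_ka)=e_kS_ka$.

A \emph{train} is a finite family of disjoint closed intervals in $[0,T_\lambda)$, called \emph{slots}, each with a \emph{carrier} $k\in\Z^d$. If $a$ is supported in the slots, then $e_ka$ and $S_ka$ are computed in each slot with its own carrier. A slot is
\begin{itemize}
\item \emph{long} if its length is at least $cT_\lambda$, for a fixed $c=c(d,\omega)>0$, and $|k|\le\lambda^{D-1}$;
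\item \emph{short} if it does not contain $0$, and $k=N\kappa$ with $\kappa$ adapted to $\T^d$ and $N\ge\lambda^{D+1}$.
\end{itemize}
Short slots are used only when $d\ge2$.

\begin{lemma}\label{l:corr}
Suppose that every slot is long or short, and let $\cE\in\cS_D^\mu$ be supported in the slots. Then there are $b\in\cS_D^{\mu-1}$, $\cE'\in\cS_D^{\mu+1}$ and a control $F$, all supported in the slots, such that
\[
S_kb=-\cE+F+\cE',\qquad b(0)=0 .
\]
\end{lemma}

\begin{proof}
In a short slot take $b=\frac i{2N}J\cE$, $F=\cE-\kappa\cdot\nabla J\cE$ and $\cE'=S_0b$.

In a long slot $I$ with midpoint $t_*$, use the functions $\phi_l$ of Proposition \ref{p:bio} with $\varrho=cT_\lambda/2$. Each of their derivatives is $O(\lambda)$, by the choice of $T_\lambda$. Put $\cE'=0$ and
\[
F=\sum_{l\in\Z^d}c_l\,\phi_l(t-t_*,x)\,e_l\bar e_k,\qquad c_l=\int_I\int_{\T^d}\cE\,e_k\bar e_l\,dx\,dt .
\]
We have $|c_l|\le C\int_I|\hat\cE(t,l-k)|dt$ and $\big||l|^2-|k|^2\big|\le2\lambda^D(1+|l-k|/\lambda)^2$. Hence $F\in\cS_D^{\mu-1}$.

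By biorthogonality, $\iint(F-\cE)e_k\bar e_l=0$ for all $l$. So the solution of $S_kb=F-\cE$ that vanishes at the left end of $I$ also vanishes at the right end, and it extends smoothly by zero. Duhamel's formula bounds $|b|_{s,\lambda}$, and the equation bounds the time derivatives. Thus $b\in\cS_D^{\mu-1}$.
\end{proof}

For a function $\rho(t,z)$ of one space variable, define
\[
R_\pm\rho(z)=\int_\R\rho(t,z\pm t)\,dt .
\]
Let $\varphi\in C_c^\infty(\R)$ have integral $1$, and let $\tilde h_\pm$ be primitives of given functions $h_\pm$. Integration by parts in $t$ shows that
\begin{equation}\label{dose}
\rho=\varphi(t)\big(h_+(z-t)+h_-(z+t)\big)-\tfrac12\varphi'(t)\big(\tilde h_+(z-t)-\tilde h_-(z+t)\big)
\end{equation}
satisfies $R_\pm\rho=h_\pm$.

The next proposition says that linear short waves can cancel a given long wave to leading order, at polynomial cost.

\begin{proposition}\label{p:train}
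There are constants $C_0$ and $D$ with the following property. Let $g\in\cV$ have degree at most $\lambda$, with $|g|_0\le1$. Then there are a train of long and short slots in $[T_\lambda/2,T_\lambda)$, with carriers $|k|\le C\lambda^{D+d}$, and $a\in\cS_D^{-C_0}$ supported in the slots, such that
\[
S_ka=F+\cE,\qquad g+\int_0^{T_\lambda}e^{-tL}B|a|^2dt\in\cS^3 .
\]
Here $F$ is a control, $\cE\in\cS_D^{C_0+5}$, and both are supported in the slots.
\end{proposition}

\begin{proof}
Split $g=\sum g_\xi$ according to the $O(\lambda^d)$ directions in its spectrum. Each term has the form $g_\xi=(n(z),w(z)\xi/|\xi|)$ with scalar $n$ and $w$. For such fields, the equation $\partial_tv=Lv+B\rho$ reads
\[
(\partial_t\pm\partial_z)(n\pm w)=\mp\partial_z\rho .
\]
Let $h_\pm$ be the primitives of $w\pm n$ with zero mean, so that $|h_\pm|_0\le2$. The components $n\pm w$ of $g_\xi+\int e^{-tL}B\rho\,dt$ are then $\mp\partial_z(R_\pm\rho-h_\pm)$.

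We give each direction its own slots. We first construct in them an envelope $a=a(t,z)$ with
\begin{equation}\label{goal}
R_\pm|a|^2-h_\pm-\text{const}\in\cS^{d+4}.
\end{equation}
Differentiating and summing over $\xi$ then gives the required bound in $\cS^3$.

\emph{Step 1: envelopes.} A regular direction receives one slot of length $\lambda^{-d-1}$ in $[T_\lambda/2,3T_\lambda/4)$, for the moment with carrier $0$. Take real cutoffs $\varphi(t)$ and $\zeta(t)$ scaled to this slot, with $\int\varphi=1$ and $\zeta=1$ on $\supp\varphi$. Let $\rho$ be given by \eqref{dose}, and set $a=A\zeta+\rho/(2A)$. Then
\[
|a|^2=A^2\zeta(t)^2+\rho+\rho^2/(4A^2),
\]
so \eqref{goal} holds if $A$ is a large fixed power of $\lambda$.

An exceptional direction receives an interval of length comparable to $T_\lambda$ in $(3T_\lambda/4,T_\lambda)$. There we use Proposition \ref{p:holo}, which gives \eqref{goal} with carriers parallel to $\xi$.

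Choose $C_0$ to cover the amplitudes in both cases. Then take $\mu=C_0+5$ in Proposition \ref{p:holo}, and finally take $D_0$ large. In every slot we now have $|k|\le\lambda^{D_0-1}$, $a\in\cS_{D_0}^{-C_0}$ and
\[
S_ka=G+\cE,\qquad \supp G(t)\subset\Sigma_\xi,\qquad G\in\cS_{D_0}^{-C_0-D_0},\qquad \cE\in\cS_{D_0}^{C_0+5}.
\]
If $d=1$, the only direction is exceptional and $\Sigma_\xi\subset\omega_0$. The proof is then complete, with $D=D_0$.

\emph{Step 2: moving the source into $\omega_0$.} Let $d\ge2$. Take $\kappa\perp\xi$ and $J$ from Lemma \ref{l:geom}. Replace $k$ by $k+N\kappa$ and $a$ by $a+b$, where $b=\frac i{2N}JG$. Since $\kappa\cdot\nabla a=0$,
\[
S_{k+N\kappa}(a+b)=(G-\kappa\cdot\nabla JG)+(\cE+S_kb),
\]
and the first term on the right is a control. Let $D_1=2C_0+2D_0+d+5$. If $N\ge\lambda^{D_1}$, then $S_kb\in\cS_{D_0}^{C_0+5}$ and $|a+b|^2-|a|^2\in\cS_{D_0}^{d+4}$.

Put $D=D_1+2$. Take $N=\lceil\lambda^{D_1}\rceil$ for exceptional directions, so that their slots are long. Take $N=\lceil\lambda^{D+1}\rceil$ for regular directions, so that their slots are short.
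\end{proof}

\subsection{The nonlinear correction}
The carriers are much larger than $\lambda$. In the next statement it is essential that the remainder $v_1$ nevertheless stays at frequencies of order $\lambda$.

\begin{proposition}\label{p:round}
There are positive integers $C_1$ and $m_0\ge4C_1+4$ with the following property. Let $m\ge m_0$ and $Q\ge1$ be integers, and let $\lambda$ be large. Let $Y\in\cX$ have degree at most $\lambda$, with $\|Y\|_0\le\lambda^{-m}$. Then there are $v_1\in\cV\cap\cS^{m+3}$ and a control $f$ on $[0,T_\lambda]$ such that
\[
\|f\|_{C^s}+\sN_s(f)\le C_s\lambda^{C_1(s+1)-m/2}\qquad\text{for all }s .
\]
Moreover, every solution with $\|Z(0)-Y\|_0\le\lambda^{-1}$ exists on $[0,T_\lambda]$, obeys $\|Z(t)\|_0\le1$, and satisfies
\[
\|Z(T_\lambda)-(0,v_1)\|_0\le C\big(\|Z(0)-Y\|_0+\lambda^{-Q}\big).
\]
The threshold for $\lambda$ and the constants other than $C_1,m_0$ may depend on $m$ and $Q$.
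\end{proposition}

\begin{proof}
Write $Y=(u_0,v_0)$. Take the train and the envelope $a_*$ given by Proposition \ref{p:train} for $g=\lambda^mv_0$. Add the long slot $[0,T_\lambda/4]$ with carrier $0$, and a cutoff $\zeta_0(t)$ scaled to it with $\zeta_0(0)=1$. For $a$ supported in the slots put
\[
v[a](t)=e^{tL}\Big(v_0+\int_0^te^{-t'L}B|a|^2dt'\Big),
\]
and let $n[a]$ be its first component. Since $|e_ka|=|a|$, the pair $(e_ka,v[a])$ solves the second equation of \eqref{sys} exactly. If $a\in\cS^{m/2-C_0}$ and $b\in\cS^\nu$ with $\nu\ge m/2-C_0$, then
\begin{equation}\label{nl}
v[a]\in\cS^{m-2C_0-1},\qquad n[a+b](a+b)-n[a]a\in\cS^{\nu+m-2C_0-1}.
\end{equation}

Assume $m\ge4C_0+14$. We construct $a^j\in\cS^{m/2-C_0}$ with $a^j(0)=u_0$, and controls $F^j$, such that
\begin{equation}\label{iter}
S_ka^j=n[a^j]a^j+F^j+\cE^j,\qquad \cE^j\in\cS^{m/2+C_0+5+j},
\end{equation}
with all terms supported in the slots. For $j=0$ take $a^0=\zeta_0u_0+\lambda^{-m/2}a_*$. Then \eqref{iter} holds because $S_0(\zeta_0u_0)\in\cS^{m-2}$ and $n[a^0]a^0\in\cS^{3m/2-3C_0-1}$. Given $a^j$, apply Lemma \ref{l:corr} to $\cE^j$ and put $a^{j+1}=a^j+b$. By \eqref{nl}, relation \eqref{iter} holds for $j+1$.

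We have $a^j-a^0\in\cS^{m/2+C_0+4}$, hence $B(|a^j|^2-|a^0|^2)\in\cS^{m+3}$. Also $B|\zeta_0u_0|^2\in\cS^{2m-1}$. Together with Proposition \ref{p:train}, this gives
\[
v_1:=v[a^j](T_\lambda)\in\cS^{m+3}.
\]

Thus $(e_ka^j,v[a^j])$ is an approximate solution going from $Y$ to $(0,v_1)$, with control $f=e_kF^j$ and residual $e_k\cE^j$. By \eqref{iter}, $F^j\in\cS^{m/2-C}$. Each derivative of $e_k$, $a^j$, $F^j$ or $\cE^j$ costs at most a factor $\lambda^C$. In both places the exponent $C$ is independent of $m$ and $j$. This gives the bound on $f$.

Choose $j$ so large that $\sN_0(e_k\cE^j)\le\lambda^{-Q}$. If $m_0$ is large, the approximate solution is $O(\lambda^{-1})$ in the norms of Proposition \ref{p:stab} with $s=0$ and $N=1$. That proposition gives the remaining assertions.
\end{proof}

Repeating this correction gains any power of $\lambda$, while the frequencies used stay below one fixed power of $\lambda$.

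\begin{proposition}\label{p:step}
Let $Q\ge m\ge m_0$ be integers and let $\lambda$ be large. Let $Z\in\cX$ satisfy $\|Z\|_0\le\lambda^{-m}$ and $\|Z\|_{2Q}\le\lambda^Q$. Then a control $f$ with
\begin{equation}\label{fb}
\|f\|_{C^s}+\sN_s(f)\le C_s\lambda^{2C_1(s+1)-m/2}\qquad\text{for all }s
\end{equation}
steers $Z$, in time at most $QT_\lambda$, to a state $Z'$ with $\|Z'\|_0\le C\lambda^{-Q}$. The norm $\|\cdot\|_0$ stays at most $1$ along the trajectory. The threshold for $\lambda$ and the constants $C,C_s$ depend on $m$ and $Q$.
\end{proposition}

\begin{proof}
Put $\epsilon=1/(3Q)$ and $\lambda_i=\lambda^{(1+\epsilon)^i}$, so that $\lambda\le\lambda_i\le\lambda^2$ for $0\le i\le Q$. We construct $Y_i$ of degree at most $\lambda_i$ with $\|Y_i\|_0\le\lambda_i^{-m-i}$, such that the true state after $i$ corrections is within $C\lambda^{-Q}$ of $Y_i$ in $\|\cdot\|_0$.

Take $Y_0=\pi_\lambda Z$. Then $\|Z-Y_0\|_0\le\lambda^{-2Q}\|Z\|_{2Q}\le\lambda^{-Q}$.

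Given $Y_i$ with $i<Q$, apply Proposition \ref{p:round} with parameters $\lambda_i$, $m+i$ and $Q$. This is allowed since $C\lambda^{-Q}\le\lambda_i^{-1}$. Set $Y_{i+1}=(0,\pi_{\lambda_{i+1}}v_1)$. The function $v_1$ belongs to $\cS^{m+i+3}$ for the parameter $\lambda_i$. So the discarded part is $O(\lambda^{-\infty})$, and
\[
\|Y_{i+1}\|_0\le C\lambda_i^{-m-i-2}\le\lambda_{i+1}^{-m-i-1},
\]
because $\epsilon(m+i+1)\le2/3$. After $Q$ corrections we have $\|Y_Q\|_0\le\lambda^{-Q}$.
\end{proof}

\subsection{Proof of Theorem \ref{t:local}}
By \eqref{rev}, it suffices to steer a small state $Z_0\in\cX$ to zero in time less than $T/2$. Put
\[
P=8C_1+2,\qquad Q_m=P(m+1)+1,\qquad X_s(Z,\lambda)=\lambda^{-s/2}\|Z\|_s .
\]
For $m\ge m_0$, say that $(Z,\lambda)$ has \emph{level} $m$ if
\[
\lambda\ge\Lambda_m,\qquad \|Z\|_0\le\lambda^{-m},\qquad X_{2Q_m}(Z,\lambda)\le1,
\]
where $\Lambda_m$ is chosen below. A \emph{step of level} $m$ applies Proposition \ref{p:step} with $Q=Q_m$ and replaces $(Z,\lambda)$ by $(Z',\lambda')$, where $\lambda'=\lambda^P$. By \eqref{tame} and \eqref{fb},
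\begin{equation}\label{high}
X_s(Z',\lambda')\le C_{s,m}\lambda^{-1}\big(1+X_s(Z,\lambda)\big)\qquad\text{for all }s\ge1 .
\end{equation}
Choose $\Lambda_m\ge3$ so large that every such step is possible and has the following properties:
\begin{itemize}
\item[(a)] $\|Z'\|_0\le(\lambda')^{-m-1}$ and $X_{2Q_m}(Z',\lambda')\le1$;
\item[(b)] its duration is at most $T_\lambda^{1/2}$;
\item[(c)] $\|f\|_{C^s}\le\lambda^{-1}$ whenever $2C_1(s+1)\le m/2-2$.
\end{itemize}
By (a), steps of level $m$ can be repeated indefinitely. Along such a sequence $\lambda\to\infty$, and \eqref{high} shows that $X_s\to0$ for every $s\ge1$. Hence after finitely many steps the pair has level $m+1$. We then switch to steps of level $m+1$.

Let $\lambda_0\ge\Lambda_{m_0}$ and suppose that $\|Z_0\|_{2Q_{m_0}}\le\lambda_0^{-m_0}$. This follows from smallness in $H^{s_0}$ with $s_0=2Q_{m_0}+d+2$. Then $(Z_0,\lambda_0)$ has level $m_0$. We obtain an infinite sequence of steps, with parameters $\lambda_0^{P^j}$ and with levels tending to infinity. By (b), the total duration satisfies
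\[
T_*\le(\log\lambda_0)^{-1/(4p_0)}\sum_{j\ge0}P^{-j/(4p_0)} .
\]
Take $\lambda_0$ so large that the right side is less than $T/2$ and $\lambda_0^{-1}\le\eta$.

By (c), the successive controls are bounded by $\eta$ and tend to zero in every $C^s$. Their concatenation $f$, extended by zero for $t\ge T_*$, is therefore smooth. The solution satisfies $\|Z(t)\|_0\le1$ on $[0,T_*)$, so by Proposition \ref{p:cauchy} it extends smoothly past $T_*$. By (a), $Z(T_*)=0$, and the solution then remains at rest. \qed

\subsection{Proof of Theorem \ref{t:global}}
Let $\bar n(t)=[n_0]+t[n_0']$. Replace $n$ by $n-\bar n$, and multiply $u$ and $f$ by $\exp(i\int_0^t\bar n)$. This preserves \eqref{zak}, and by \eqref{means} both states now have zero means.

Theorem \ref{t:approx} brings the initial state, in time less than $T/4$, into the ball given by Theorem \ref{t:local} for the time $T/4$. Theorem \ref{t:local} then brings it to rest. Do the same for the time-reversed target, and reverse that trajectory by \eqref{rev}. Between the two pieces the system stays at rest. \qed

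\section{Further comments and open issues}\label{s:open}

\subsection{Large data on the circle}
For $d=1$ there is no regular direction, so the argument of Section \ref{s:approx} cannot start. Our result in that case is only local. Nor do we treat a KdV long wave, for which the questions in \cite{CP} were posed.

\medskip
\noindent\textbf{Question $\mathcal A$:} \emph{Does Theorem \ref{t:global} hold for $d=1$?}

\subsection{Regularity}
Our theorems concern smooth states. A long wave of size $\delta$ and frequency $\lambda$ is removed by a short wave of size about $\delta^{1/2}\lambda^C$ and frequency up to $\lambda^C$. The construction therefore does not close in one fixed Sobolev space.

\medskip
\noindent\textbf{Question $\mathcal B$:} \emph{When the geometric control condition fails, which states are reachable along trajectories of finite energy?}

\appendix

\section{A biorthogonal family for the Schr\"odinger group}\label{a:bio}

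We need a form of the theorem of Jaffard and Komornik with a rough bound on the cost; see \cite{LY} for quantitative observability estimates. We give a direct proof. It combines Kahane's approach \cite{Ka} with a clustering property of lattice points, of the kind used in \cite{BZ}.

\begin{proposition}\label{p:bio}
There is $p_0=p_0(d)\ge1$ such that, for all small $\varrho>0$, there are $\phi_k\in C_c^\infty((-\varrho,\varrho)^{1+d})$, $k\in\Z^d$, with
\[
\iint\phi_k\,e_k\bar e_l\,dx\,dt=\delta_{kl},\qquad \sup_k\|\partial^\gamma\phi_k\|_\infty\le C_\gamma\exp(\varrho^{-p_0}).
\]
\end{proposition}

\begin{proof}
Let $\zeta_k=(-|k|^2,k)\in\Z^{1+d}$, so that $e_k=e^{i\zeta_k\cdot(t,x)}$. Fix $k$. Put $R_0=\varrho^{-5}$ and $R_{i+1}=R_i^{4d+4}$. The spaces
\[
E_i=\operatorname{span}\{l-k:\ |\zeta_l-\zeta_k|_\infty\le R_i\}\subset\R^d
\]
increase with $i$, so $E_i=E_{i+1}$ for some $i\le d$. Put $R=R_{i+1}$.

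The space $E_i$ has a basis of integer vectors $m$ with $|m|\le CR_i$ and $|k\cdot m|\le CR_i^2$. Their Gram determinant is at least $1$. By Cramer's rule, the orthogonal projection $k'$ of $k$ on $E_i$ satisfies $|k'|\le CR_i^{2d+1}\le\sqrt R/2$. If $|\zeta_l-\zeta_k|_\infty\le R$, then $m=l-k$ lies in $E_i$, and so $|m|^2\le R+2|k'||m|$. Hence
\begin{equation}\label{cluster}
|\zeta_l-\zeta_k|_\infty\le R\quad\Longrightarrow\quad|l-k|\le2\sqrt R .
\end{equation}

Let $M=\lfloor2\sqrt R\rfloor$ and $K=8dM+4d+8$. For $\nu=(\nu_0,\dots,\nu_d)\in\R^{1+d}$ put
\[
\Phi(\nu)=\prod_{a=1}^d\prod_{j=1}^M\Big(1-\frac{\nu_a^2}{j^2}\Big)\ \prod_{a=0}^d\Big(\frac{\sin(\varrho\nu_a/(2K))}{\varrho\nu_a/(2K)}\Big)^K .
\]
Then $\Phi(0)=1$. By \eqref{cluster}, $\Phi(\zeta_l-\zeta_k)=0$ whenever $0<|\zeta_l-\zeta_k|_\infty\le R$.

For $|\nu|_\infty\le R$ we have $|\Phi(\nu)|\le R^{2dM}$. For $|\nu|_\infty\ge R$ we use $2K/\varrho\le R^{3/4}$ to get
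\[
|\Phi(\nu)|\le|\nu|_\infty^{2dM-K/4}=|\nu|_\infty^{-d-2}.
\]
So $\Phi$ is the Fourier transform of a function $\psi_k$ supported in $[-\varrho/2,\varrho/2]^{1+d}$, with $\|\psi_k\|_\infty\le e^R$. The matrix $A_{kl}=\iint\psi_ke_k\bar e_l$ satisfies
\[
A_{kk}=1,\qquad\sum_{l\ne k}|A_{kl}|\le C/R_0\le1/2 .
\]
By a Neumann series it has an inverse whose rows have $\ell^1$ norm at most $2$. The functions $g_k=\bar e_k\sum_j(A^{-1})_{kj}\psi_je_j$ are bounded by $2\exp(R_{d+1})$ and satisfy $\hat g_k(\zeta_l-\zeta_k)=\delta_{kl}$.

Let $\phi_k$ be the convolution of $g_k$ with a mollifier of integral $1$, scaled to have support in $(-\varrho/2,\varrho/2)^{1+d}$. The last identities are preserved, and the bound holds with $p_0=5(4d+4)^{d+1}+1$.
\end{proof}

\section{Interference patterns in one dimension}\label{a:holo}

We keep the notation of Section \ref{s:exact}. The first lemma provides two free waves on the line. They pass through a fixed interval in time $O(T_\lambda)$, and their interference leaves a prescribed pattern there.

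\begin{lemma}\label{l:holo}
Let $H=\sum c_\nu e^{i\nu z}$ be a real valued finite sum with $|\nu|\le\lambda$ and $\sum|c_\nu|\le\lambda^3$. There are solutions $W_1,W_2$ of $i\partial_tW+\partial_z^2W=0$ on $\R^2$ such that:
\begin{itemize}
\item[(a)] $|\partial_t^j\partial_z^sW_i|\le C_{j,s}\lambda^{C+2j+s}$;
\item[(b)] for fixed $c>0$, each derivative of $W_i$, including $W_i$ itself, is $O(\lambda^{-\infty}|t|^{-1})$ on the set $|t|\ge cT_\lambda$, $|z|\le8+|t|$;
\item[(c)] the four functions $R_\pm|W_i|^2$ are constants of size $O(\lambda^C)$;
\item[(d)] $2\operatorname{Re}R_+(W_1\overline{W_2})=H+O(\lambda^{-\infty})$ in $C^\infty([-7,7])$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $M=\lceil\log\lambda\rceil$. Then $C^M$ is bounded by a power of $\lambda$, while $M^{-M/4}=O(\lambda^{-\infty})$. Here $\hat g(k)=\int_\R ge^{-ikz}dz$.

\emph{Step 1: an extension of $H$ with negligible low frequencies.} Let $\theta\ge0$ be smooth and even, supported in $[-1/2,1/2]$, with integral $1$. Put $\theta_\lambda=\lambda\theta(\lambda\,\cdot)$ and $H^\sharp=\sum c_\nu\hat\theta(\nu/\lambda)^{-1}e^{i\nu z}$, so that $\theta_\lambda*H^\sharp=H$. Let $\Psi$ be the $2M$-fold primitive of $H^\sharp$ based at $0$.

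Take an Ehrenpreis cutoff $\chi_M$, equal to $1$ on $[-8,8]$ and supported in $[-9,9]$, with $|\chi_M^{(j+s)}|\le C_s(CM)^j$ for $j\le2M$ and all $s$. It is obtained by convolving a fixed smooth cutoff with $2M$ normalized indicator functions of intervals of length $1/(8M)$. Put $\Phi=\chi_M\Psi$.

On $[-9,9]$ we have $|\Psi^{(2M-j+s)}|\le C_s\lambda^{3+s}9^j/j!$ for $0\le j\le2M$. Moreover $\sum_j\binom{2M}j(9CM)^j/j!\le4^Me^{9CM}$. Leibniz' rule therefore gives
\begin{equation}\label{Phi}
\|\Phi\|_\infty\le\lambda^CM^{-2M},\qquad \|\Phi^{(2M+s)}\|_\infty\le C_s\lambda^{C+s}.
\end{equation}
The real function $H_1=\theta_\lambda*\Phi^{(2M)}$ equals $H$ on $[-7,7]$. By \eqref{Phi}, its Fourier transform is $O(\lambda^{-\infty})$ on $[-4,4]$.

\emph{Step 2: factorization.} For $\operatorname{Re}k\ge0$ put
\[
g_1(k)=\Big(\frac k{k+M}\Big)^M\hat\theta(2k/\lambda),\qquad g_2(k)=\pi^{-2}(-4)^Mk^{M+1}(k+M)^M\hat\Phi(2k).
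\]
Then $g_1g_2=\pi^{-2}k\hat H_1(2k)$. We claim that
\begin{align}
|g_i(k)|&\le C_s\lambda^C(1+k/\lambda)^{-s}&&(k\ge0),\label{gr}\\
|g_i(k)|&\le\lambda^C(|k|/M)^Me^{C|k|}&&(\operatorname{Re}k\ge0).\label{gc}
\end{align}
Estimate \eqref{gr} is clear for $g_1$. For $g_2$, use the first bound in \eqref{Phi} when $k\le M$ and the second when $k\ge M$. Estimate \eqref{gc} follows from $M^M\le|k+M|^M\le M^Me^{|k|}$ and $|\hat\Phi(2k)|\le\lambda^CM^{-2M}e^{18|k|}$.

Define $W_i(t,z)=e^{i(z/2-t/4)}\widetilde W_i(t,z-t)$, where
\[
\widetilde W_1(t,z)=\int_2^\infty g_1(k)e^{ikz-ik^2t}dk,\qquad \widetilde W_2(t,z)=\int_2^\infty\overline{g_2(k)}\,e^{-ikz-ik^2t}dk .
\]
These are free solutions, and (a) follows from \eqref{gr}.

The operators $R_+$ and $R_-$ integrate over the points $(t,z)$ and $(t,z-2t)$ in the variables of $\widetilde W_i$. Along these lines the time frequencies are $k^2$ and $k^2\pm2k$, all with derivative at least $2$ on $[2,\infty)$. Plancherel's theorem in $t$ gives (c). It also gives
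\[
2\operatorname{Re}R_+(W_1\overline{W_2})=2\pi\operatorname{Re}\int_2^\infty g_1g_2\,e^{2ikz}\frac{dk}k=\frac1{2\pi}\int_{|\nu|\ge4}\hat H_1(\nu)e^{i\nu z}d\nu .
\]
By Step 1 this proves (d).

\emph{Step 3: decay.} Let $|t|\ge cT_\lambda$ and $|z|\le8+|t|$. Move the contours to the ray $k=2+\varsigma(1-i\operatorname{sgn}t)$, $\varsigma\ge0$, using the extension $\overline{g_2(\bar k)}$ for $\widetilde W_2$. This is justified by the Paley--Wiener bound $|g_i(k)|\le C_\lambda(1+|k|)^{-2}e^{C|\operatorname{Im}k|}$, and by the identity $|e^{-ik^2t}|=e^{-2|t|\operatorname{Re}k\,|\operatorname{Im}k|}$ between the two contours. On the ray,
\[
|e^{\pm ik(z-t)-ik^2t}|\le e^{8\varsigma-2|t|\varsigma^2}e^{-2|t|\varsigma}.
\]
By \eqref{gc}, any fixed derivative of $W_i$ is therefore bounded by a constant times
\[
\frac{\lambda^C}{|t|}\,\sup_{\varsigma\ge0}\Big(\frac{2+2\varsigma}M\Big)^Me^{C\varsigma-2cT_\lambda\varsigma^2}\le\frac{\lambda^C}{|t|}\,e^{C/T_\lambda}\Big(\frac C{\sqrt{MT_\lambda}}\Big)^M .
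\]
Since $T_\lambda\ge M^{-1/2}$, this proves (b).
\end{proof}

We now place these waves on the circle $\R/\ell\Z$ of an exceptional direction $\xi$, where $2r<\ell\le2\pi$. A carrier $k\in(2\pi/\ell)\Z$ in the variable $z$ corresponds to the vector $k\xi/|\xi|\in\Z\xi$.

\begin{proposition}\label{p:holo}
Let $I\subset(0,T_\lambda)$ be an interval whose length is a fixed multiple of $T_\lambda$. There is $C_0$ such that for every $\mu$ there is $D_0$ with the following property. Let $h_\pm(z)$ be real, of degree at most $\lambda$, with zero mean and $|h_\pm|_0\le2$. Then there are nine slots in $I$ of length $|I|/20$, with carriers $|k|\le\lambda^{D_0-1}$, and $a(t,z)\in\cS_{D_0}^{-C_0}$ such that \eqref{goal} holds and
\[
S_ka=G+\cE,\qquad \supp G(t)\subset\{|z|\le r\},\qquad \cE\in\cS_{D_0}^\mu .
\]
The functions $a$, $G$ and $\cE$ are supported in the slots.
\end{proposition}

\begin{proof}
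Divide $I$ into nine equal parts. The $j$-th slot is centered at a point $t_j$ in the middle third of the $j$-th part.

\emph{Step 1: eight free waves.} Choose $t_1,t_2$ so that $|e^{2i\nu t_1}-e^{2i\nu t_2}|\ge\lambda^{-2}$ for all $\nu\in(2\pi/\ell)\Z$ with $0<|\nu|\le\lambda$. This is possible because, for fixed $t_1$, the excluded values of $t_2$ have measure $O(1/\lambda)$. Then there is $H$ as in Lemma \ref{l:holo} with
\[
H(z+2t_1)-H(z+2t_2)=h_+(z).
\]
Consider the four free waves
\begin{gather*}
(W_1+W_2)(t-t_1,z+t_1),\qquad (W_1-W_2)(t-t_2,z+t_2),\\
\sqrt2\,W_1(t-t_3,-z),\qquad \sqrt2\,W_2(t-t_4,-z),
\end{gather*}
and let $\rho_0$ be the sum of their squared moduli. Put $c_\pm=R_\pm(|W_1|^2+|W_2|^2)$. The translations in the first two waves leave $R_-$ unchanged, so their cross terms cancel in $R_-\rho_0$. Reflection in $z$ exchanges $R_+$ and $R_-$. Hence, for $|z|\le2\pi$,
\[
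R_+\rho_0=2(c_++c_-)+h_++O(\lambda^{-\infty}),\qquad R_-\rho_0=2(c_++c_-).
\]
Repeat the construction at times $t_5,\dots,t_8$ for the function $h_-(-z)$, and reflect these four waves in $z$. The eight waves together produce $h_\pm+c_*+O(\lambda^{-\infty})$, with one constant $c_*=O(\lambda^C)$ for both signs.

\emph{Step 2: cutoffs.} Multiply each wave by a time cutoff supported in its slot and equal to $1$ on the middle half of it. Multiply also by a fixed $\chi\in C_c^\infty(0,\ell)$ equal to $1$ on $[r/4,\ell-r/4]$, and periodize. This defines an envelope $a'\in\cS_2^{-C}$ in the first eight slots, with carrier $0$.

By Lemma \ref{l:holo}(b), $S_0a'$ is the sum of a term supported in $|z|\le r/4$ and a negligible term. For the same reason, $R_\pm|a'|^2-h_\pm-c_*$ is $O(\lambda^{-\infty})$ with all its derivatives on $[r/3,\ell-r/3]$. So, up to negligible terms,
\[
R_\pm|a'|^2=h_\pm+c_*-\gamma_\pm
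\]
on the circle, with real $\gamma_\pm\in\cS^{-C}$ supported in $|z|\le r/2$. The functions $R_+|a'|^2$ and $R_-|a'|^2$ have the same integral over the circle, and $h_\pm$ have zero mean. After a negligible change of $\gamma_-$ we may therefore assume that $\int\gamma_+=\int\gamma_-$.

\emph{Step 3: the ninth wave.} Regard $\gamma_\pm$ as functions on $\R$. Apply \eqref{dose} to them, with the primitives that vanish for $z\le-r/2$, and with $\varphi$ supported in the middle half of the ninth slot. Since the two integrals agree, the resulting $\rho$ is supported in $|z|\le r/2+T_\lambda$. After periodization, $\rho\in\cS_2^{-C}$ and $R_\pm\rho=\gamma_\pm$.

Let $\zeta$ be a real cutoff scaled to the ninth slot, supported in its interior and equal to $1$ on its middle three quarters. Let $q(z)$ be smooth, real and periodic, with $q'=1$ outside $\{|z|\le r/2\}$. In this slot take a large carrier $k$ and put
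\[
a''=A\,\zeta\Big(t-\frac{q(z)}{2k}\Big)+\frac\rho{2A},\qquad \cE''=\frac A{4k^2}\,\zeta''\Big(t-\frac{q(z)}{2k}\Big).
\]
Then $S_ka''-\cE''$ is supported in $|z|\le r$. Also
\[
|a''|^2=A^2\zeta(t)^2+\rho+\frac{\rho^2}{4A^2}+A^2\Big(\zeta\Big(t-\frac q{2k}\Big)^2-\zeta(t)^2\Big).
\]
First take for $A$ a power of $\lambda$ such that $\rho^2/A^2\in\cS_2^{d+4}$. This fixes $C_0$. Then take $k$ of the order of a power of $\lambda$ so large that the last term lies in $\cS_2^{d+4}$ and $\cE''\in\cS_2^\mu$. This fixes $D_0$. The envelope $a=a'+a''$ has all the required properties.
\end{proof}

\end{document}
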